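# The Cost of Knowing When to Abort in a Maze: Tight Size Bounds for One-Layer Transformers with Few Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Recognising a wrong step can be far more expensive than finding a plan. Feng et al. (2026) show that a one-layer Transformer of linear width can plan and detect invalid transitions when plans list the nodes of a fixed acyclic graph. We prove that this does not extend to their maze task, where plans consist of relative moves.

For every large $m$ we construct an $m\times m$ maze in which any one-layer, $H$-head Transformer that aborts after a wall crossing, and otherwise makes a legal move, has size at least $(1+m/H)^{\Omega(m)}$. Size accounts for embedding size, feed-forward width, the magnitude of all weights except queries and keys, and inverse normalisation stabilisers. The bound is worst-case over self-avoiding prefixes and allows GELU and layer normalisation. For a constant number of heads, with the other resources polynomial, the optimal feed-forward width is $m^{\Theta(m)}$.

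Polynomial size suffices for planning without detection, and for both with two layers. We also prove a superpolynomial bound for mazes with independent random walls, when prefixes may revisit cells and $H\le m^{2-\Omega(1)}$.

## 1 Introduction

A planner that notices its own mistakes can discard a bad attempt and try again. Feng et al. (2026) train Transformers to emit an abort token $\mathtt x$ after an invalid step. They analyse this computation when a plan lists nodes of a fixed $n$-node directed acyclic graph. One layer of feed-forward width $O(n)$ suffices, and a ReLU detector on one-hot inputs needs width $\Omega(n/\log^2 n)$. Their construction relies on the fact that the endpoints of the last step are the last two tokens.

Their maze experiments use another format. The model writes *forward*, *left*, *right* or *turn around*, and never writes its position. One-layer models are much less reliable here. After retry, the reported wall-crossing rate is $13.7\%$, against an invalid-transition rate of $0.4\%$ for the same architecture on 300-node graphs. Their theory does not cover this format, which leads to our question:

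*Can the one-layer construction be extended to plans written as relative moves, and what width would it need?*

With few heads and polynomially bounded embeddings and weights, the worst-case answer for an $n$-cell maze is $2^{\Theta(\sqrt n\log n)}$. A maze is described by $O(n)$ bits, so counting mazes cannot reveal this cost. It arises because the model must first turn rotations into a position and then look up a wall at that position. One hidden layer can do either operation cheaply, but not their composition.

We make three contributions.

1. We prove a lower bound that trades size against the number of heads. It implies that a one-layer model of polynomial size needs $\Omega(n/\log n)$ heads (Section 4.1).
2. We give a matching construction for few heads (Section 4.2). We also show that the cost becomes polynomial if detection is dropped, a second layer is added, or moves are compass directions (Section 4.3).
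3. We prove a superpolynomial bound for random mazes, using prefixes that revisit cells (Section 4.4).

These results are asymptotic and worst-case over prefixes. They do not predict the error rate of a trained model on a $10\times10$ maze.

## 2 Related Work

Our starting point is Feng et al. (2026), from whom we take the architecture, the abort requirement and the maze format. Sarrof et al. (2026) study when plan verification generalises to longer plans, whereas we study size at a fixed length. Brenner et al. (2026) train networks on lattice walks written with turn tokens and find that two layers generally predict better than one. Our two-layer construction adapts the prefix-sum simulation of automata by Liu et al. (2023).

Many lower bounds for one-layer Transformers limit the information reaching the last position. Sanford et al. (2023, 2024) bound the product of head count, embedding size and precision. Rajaraman et al. (2024) prove a related bound that permits layer normalisation. Kozachinskiy (2024) and Hsu (2026) give bounds without finite precision. The size requirements in these works are polynomial in the input length.

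Yu et al. (2026) obtain an exponential bound for approximating real-valued retrieval functions without layer normalisation. Their bound becomes vacuous once the embedding size reaches the input length. Ours remains superpolynomial when the embedding can hold the entire input.

Our proof uses the discrepancy method for threshold circuits (Håstad and Goldmann, 1991; Hajnal et al., 1993; Nisan, 1993). The hard function is a pattern tensor of the kind used by Chattopadhyay (2007), analysed by the method of Babai et al. (1992). We also use the cylinder intersection norm (Lee and Shraibman, 2009), the rational approximation of Beigel et al. (1995), and the idea of computing with products of group elements (Barrington, 1989). The new steps are a reduction from normalised multi-head attention to this method, and an encoding of the hard function by self-avoiding walks.

## 3 Model and Task

### 3.1 Transformer Architecture

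Let $d$ be the embedding size, $H\le d$ the number of heads, and $r$ the width of the feed-forward network (FFN). Let $X_\nu$ be the sum of the token and positional embeddings at position $\nu$. At the last position $N$, a one-layer Transformer computes

$$
\begin{aligned}
Y&=X_N+\mathrm{MHA}(\mathrm{LN}_1(X))_N,\\
Z&=Y+\sigma\big(\mathrm{LN}_2(Y)W_1+b_1\big)W_2+b_2,
\end{aligned}
$$

and samples from the softmax of $\mathrm{LN}_3(Z)W^U$. Here MHA is causal multi-head softmax attention with an output projection. The activation $\sigma$ is any 2-Lipschitz function with $\sigma(0)=0$, such as ReLU or GELU.

A layer normalisation maps $Y$ to $PY/\rho(Y)$ and then applies a coordinatewise scale and bias. The matrix $P$ subtracts the mean, and $\rho(Y)=(\|PY\|^2/d+\eta)^{1/2}$ with a stabiliser $\eta>0$. As in the trained models of Feng et al., $\mathrm{LN}_3$ has no bias. Any normalisation may be omitted. Our constructions omit all three and use ReLU, as in their theory.

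The **size** $S$ is the maximum of $2$, $d$, $r$, the numbers $1/\eta$, and the absolute values of all embedding entries, weights and biases outside the query and key matrices. Queries and keys are unrestricted, and arithmetic is exact. Logarithms are natural.

### 3.2 Maze Task

Identify the $n=m^2$ cells with the complex numbers whose real and imaginary parts lie in $\{0,\dots,m-1\}$. A maze is a set of walls between adjacent cells, together with the outer boundary. The model may depend on the maze. Its vocabulary consists of the cells, four moves, an end token and $\mathtt x$.

The moves $\mathtt L,\mathtt T,\mathtt R,\mathtt F$ have turn numbers $1,2,3,4$. Each turns anticlockwise by that many right angles and then advances one cell. On the input "$s\ t\ \tau_1\dots\tau_k$", the walker starts at $u_0=s$ facing east. If $\tau_j$ has turn number $a_j$, then

$$
\theta_j=a_1+\dots+a_j,\qquad u_j=u_{j-1}+i^{\theta_j}.
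$$

The input is *admissible* if $1\le k\le n$, the target $t$ is reachable from $s$ and has not been visited, and the first $k-1$ moves cross no wall. It is *self-avoiding* if $u_0,\dots,u_k$ are distinct.

A model is a **detector** if, on every admissible input, it generates with probability at least $0.9$

- (i) the token $\mathtt x$, when $\tau_k$ crosses a wall;
- (ii) a move that crosses no wall, otherwise.

This is a maze version of the guarantee in Theorem 2 of Feng et al. Clause (ii) alone costs nothing, since $\mathtt T$ is legal after every valid move. A **weak detector** may output any move, or the end token, in clause (ii).

## 4 Theory of Invalid-Transition Detection in Mazes

### 4.1 One Small Layer Is Insufficient

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every sufficiently large $m$, some connected $m\times m$ maze has the following properties.*

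*(a) Every one-layer detector with $H$ heads and size $S$ satisfies*
$$\log S\ge c\,m\log(1+m/H).$$

*(b) Every one-layer weak detector with $H$ heads and size $S$ satisfies*
$$(\log S)^2\ge c\,m\log(1+m/H).$$

*Both bounds hold even if correctness is required only on self-avoiding inputs with one fixed prompt $(s,t)$.*

In particular, polynomial size requires $H=\Omega(n/\log n)$ for a detector and $H=\Omega(n/\log^2n)$ for a weak detector.

The maze is an empty room with a comb of walls along its northern edge. We build a constant-length walk that advances 24 extra cells exactly when four bits are all one, although each of its tokens depends on at most one bit. Chaining such walks stores a count in the walker's column. The comb tests the parity of that count.

There are two obstacles to showing that this parity is hard for a Transformer. First, layer normalisation computes inner products between different parts of the input, which defeats a two-party argument. We therefore use three parties. Second, each head passes information between the parties through its softmax denominator. We therefore place $H$ instances in the walk and activate only one. The cost of fixing the attention weights is spread over all $H$ instances, and we activate one on which it is small. Appendices A.1–A.3 give the proof.

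### 4.2 How Much Width Is Enough?

**Theorem 2.** *Every $m\times m$ maze has a one-layer, one-head detector with embedding size $O(n)$, weights of magnitude $m^{O(1)}$ and feed-forward width $m^{O(m)}$. In clause (ii), its move begins a shortest path to $t$.*

The head copies the move sequence to the last position. The desired output is a polynomial of degree $O(m)$ in the walker's coordinates. Its expansion has $m^{O(m)}$ Fourier characters in the turn numbers, and polynomially many ReLU units compute each one (Appendix A.5). Together with Theorem 1, this determines the exponent up to a constant factor.

**Corollary 3.** *Fix $\gamma\in(0,1]$ and a sufficiently large constant $C$. Consider one-layer Transformers with at most $m^{1-\gamma}$ heads, whose embedding size, weights and inverse stabilisers are at most $m^C$. The least feed-forward width that provides a detector for every $m\times m$ maze is*
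$$m^{\Theta(m)}=2^{\Theta(\sqrt n\log n)}.$$

### 4.3 When Polynomial Size Suffices

**Theorem 4.** *For every $m\times m$ maze, each of the following exists with size $m^{O(1)}$.*

*(a) A one-layer, one-head model that, from any prompt with a reachable target, generates a shortest path in relative moves and stops, with probability at least $0.9$.*

*(b) A two-layer, three-head detector with $d=O(1)$ and $r=O(n)$.*

*(c) A one-layer, three-head detector with $d=O(1)$ and $r=O(n)$ for the variant in which moves are compass directions.*

*In (b) and (c), width $O(n^2)$ also suffices to choose moves along shortest paths.*

The planner in (a) recites a stored route and needs only the prompt and the step number. The detector in (b) computes headings in its first layer and looks up walls in its second. Compass directions make the first layer unnecessary. Appendix A.5 gives the details.

### 4.4 Random Walls Do Not Remove the Obstacle

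**Theorem 5.** *Fix $q,\gamma\in(0,1)$, and include each interior wall independently with probability $q$. With probability $1-o(1)$, every one-layer detector with at most $m^{2-\gamma}$ heads has size at least $m^{c\log m}$, where $c=c(q,\gamma)>0$.*

A random maze contains a comb of logarithmic length, and a walker moving back and forth beneath it can encode a large instance (Appendix A.4). Unlike Theorem 1, this result uses inputs that revisit cells.

## 5 Conclusion

The cost of an abort signal depends on how plans are written. With node tokens or compass moves, one layer of linear width suffices. With relative moves, few heads and otherwise polynomial resources, the worst-case width is $m^{\Theta(m)}$, although planning alone remains polynomial.

We have not shown that the bounds for weak detectors, many heads or random mazes are tight. Removing the dependence on weight magnitude also remains open. The head in Theorem 2 gives the FFN the whole input, so that question runs into the problem of lower bounds for depth-two threshold circuits with unrestricted weights.

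## Appendix A: Theoretical Analysis

### A.1 A Function with Small Discrepancy

Fix integers $K\ge1$ and $g\ge4$. Let

$$
\Omega_1=(\{0,1\}^{g\times g})^K,\qquad \Omega_2=\Omega_3=[g]^K,\qquad \Omega=\Omega_1\times\Omega_2\times\Omega_3.
$$

An instance $\omega=(A,y,z)\in\Omega$ selects one entry from each of $K$ matrices. Define

$$
w(\omega)=\sum_{\kappa=1}^K A_\kappa[y_\kappa,z_\kappa],\qquad \chi(\omega)=-(-1)^{w(\omega)}.
$$

A *cylinder intersection* is a subset of $\Omega$ defined by a conjunction of conditions, each involving at most two of the three coordinates. For $\Psi:\Omega\to\mathbb R$, let $\|\Psi\|_*$ be the least value of $\sum_C|\lambda_C|$ over representations $\Psi=\sum_C\lambda_C\mathbf 1_C$ by cylinder intersections. This norm bounds $\max|\Psi|$. It is submultiplicative because cylinder intersections are closed under intersection.

The following estimate is standard, and we include its proof.

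**Lemma 6.** *Under the uniform distribution, $|\mathbb E\,\chi\Psi|\le g^{-K/8}\|\Psi\|_*$.*

*Proof.* It suffices to treat $\Psi=\phi_1(y,z)\phi_2(A,z)\phi_3(A,y)$ with Boolean factors. Cauchy–Schwarz gives

$$
|\mathbb E\chi\Psi|^2\le\mathbb E_{A,y}\big(\mathbb E_z\chi\phi_1\phi_2\big)^2
\le\mathbb E_{A,z,z'}\big|\mathbb E_y\,\chi(A,y,z)\chi(A,y,z')\phi_1(y,z)\phi_1(y,z')\big|.
$$

A second application gives

$$
|\mathbb E\chi\Psi|^4\le\mathbb E_{y,y',z,z'}\big|\mathbb E_A\,\chi(A,y,z)\chi(A,y,z')\chi(A,y',z)\chi(A,y',z')\big|.
$$

If some $\kappa$ has both $y_\kappa\ne y'_\kappa$ and $z_\kappa\ne z'_\kappa$, four distinct bits of $A_\kappa$ occur and the inner expectation vanishes. The right side is therefore at most $(2/g)^K\le g^{-K/2}$. ∎

### A.2 From Transformers to Discrepancy

An *encoding of $H$ instances* assigns a token sequence of fixed length to each selector $\ell\in[H]$ and each triple $(\xi_1,\xi_2,\xi_3)$ with $\xi_j\in\Omega_j^H$. We require a fixed partition of the positions into nonempty sets $I_0,\dots,I_3$ such that:

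- tokens in $I_0$ depend only on $\ell$;
- tokens in $I_j$ depend only on $\xi_j$, for $j=1,2,3$;
- the last position lies in $I_0$ and holds a constant token.

The *label* of the sequence is $\chi(\xi_1^\ell,\xi_2^\ell,\xi_3^\ell)$. Let $\mathcal O$ consist of the four moves and the end token.

**Proposition 7.** *Fix an encoding of $H$ instances and a one-layer Transformer with $H$ heads and size $S$. Suppose that it outputs $\mathtt x$ with probability at least $0.9$ on every sequence labelled $+1$.*

*(a) If it outputs $\mathtt T$ with probability at least $0.9$ on every sequence labelled $-1$, then $\log S\ge cK\log g$.*

*(b) If it outputs a member of $\mathcal O$ with probability at least $0.9$ on every sequence labelled $-1$, then $(\log S)^2\ge cK\log g$.*

*Here $c>0$ is absolute.*

*Proof.* All implicit constants below are absolute.

**Step 1: logit differences.** Embeddings, projected values and $Y$ all have norm $S^{O(1)}$, whatever the attention scores are.

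For $o\in\mathcal O$, let $\Phi_o$ be the logit of $\mathtt x$ minus the logit of $o$, multiplied by $4S\rho_3(Z)$. Here $\rho_3\ge S^{-1/2}$ is the denominator of $\mathrm{LN}_3$, or $1$ if that normalisation is omitted. Since $4\log1.8>2$, we have:

- on label $+1$, every $\Phi_o$ is at least $2$;
- on label $-1$, some $\Phi_o$ is at most $-2$, and in case (a) this holds for $o=\mathtt T$.

As $\mathrm{LN}_3$ has no bias, $\Phi_o$ is linear in $Z$. Hence

$$
\Phi_o(Y)=\big(\langle v_0,Y\rangle+c_0\big)+\sum_{j=1}^r c_j\,\sigma\!\left(\frac{\langle v_j,Y\rangle}{\rho(Y)}+\beta_j\right),\tag{1}
$$

with coefficients bounded by $S^{O(1)}$. Take $\rho=1$ if $\mathrm{LN}_2$ is omitted.

Each of the $r+1$ terms depends only on two scalars, $\langle v_j,Y\rangle$ and $\|PY\|^2$. Because $\rho\ge S^{-1/2}$, each term has magnitude and Lipschitz constant $S^{O(1)}$ in these scalars whenever $\|Y\|\le S^{O(1)}$. In particular, $\Phi_o$ is $S^{O(1)}$-Lipschitz on that ball.

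**Step 2: fixing the attention masses.** Consider one head. Let $D_j>0$ be the sum of its exponentiated scores over $I_j$, and let $V_j$ be the corresponding weighted mean of its projected values. The head contributes

$$
\sum_{j=0}^3\alpha_jV_j,\qquad \alpha_j=\frac{D_j}{D_0+D_1+D_2+D_3}.
$$

The final query is constant. Thus $D_0,V_0$ depend only on $\ell$, and $D_j,V_j$ depend only on $\xi_j$ for $j\ge1$.

Let $1/\delta$ be a positive integer, to be chosen later. Start with $B_j=\Omega_j^H$ for $j=1,2,3$, and shrink these sets once for each head as follows.

Take a median of $D_j$ on $B_j$ for each $j$, and let $\lambda$ be the largest of the three. Suppose that it belongs to $j=1$; the other cases are symmetric. Keep the elements of $B_1$ with $D_1\ge\lambda$, and those of $B_2,B_3$ with $D_j\le\lambda$. At least half of each set remains. The quantities

$$
e_1=\frac\lambda{D_1},\qquad e_2=\frac{D_2}\lambda,\qquad e_3=\frac{D_3}\lambda,\qquad \pi_\ell=\frac{D_1}{D_0(\ell)+D_1}\quad(\ell\in[H])
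$$

now lie in $(0,1]$. Cut this range into $1/\delta$ equal intervals.

Keeping at least a $\delta$ fraction of each of $B_2$ and $B_3$ fixes the intervals containing $e_2$ and $e_3$. The quantities $e_1,\pi_1,\dots,\pi_H$ are monotone functions of the single number $D_1$, so their tuple of intervals takes at most $(H+1)/\delta$ values. Keeping at least a $\delta/(2H)$ fraction of $B_1$ fixes this tuple.

For each $\ell$, the vector $(\alpha_0,\dots,\alpha_3)$ is the normalisation of

$$
(1-\pi_\ell,\ \pi_\ell,\ \pi_\ell e_1e_2,\ \pi_\ell e_1e_3).
$$

The displayed vector has sum at least $1$ and varies by at most $8\delta$ in the $1$-norm over $B_1\times B_2\times B_3$. Its normalisation therefore varies by at most $16\delta$.

After all $H$ heads have been processed, this holds for every head and every selector, and

$$
|B_1||B_2||B_3|\ge\left(\frac{\delta^3}{16H}\,|\Omega|\right)^H.\tag{2}
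$$

**Step 3: choosing the active instance.** Let $B_j^\ell\subseteq\Omega_j$ be the projection of $B_j$ to coordinate $\ell$. Since $|B_j|\le\prod_\ell|B_j^\ell|$, inequality (2) gives an $\ell$ for which

$$
Q=B_1^\ell\times B_2^\ell\times B_3^\ell\qquad\text{satisfies}\qquad \frac{|Q|}{|\Omega|}\ge\frac{\delta^3}{16H}.
$$

Fix this selector. For every $\omega_j\in B_j^\ell$, choose one $\xi_j\in B_j$ that projects to it. Each $\omega\in Q$ now specifies a sequence with label $\chi(\omega)$ and a residual vector $Y(\omega)$.

Replace every head's masses $\alpha_j$ by their values at one fixed point of $Q$. This gives

$$
\widetilde Y(\omega)=Y_1(\omega_1)+Y_2(\omega_2)+Y_3(\omega_3),
$$

where constant terms are absorbed into $Y_1$. We have $\|Y_j\|\le S^{O(1)}$ and $\|Y-\widetilde Y\|\le\delta S^{O(1)}$, with constants independent of $\delta$. Taking $1/\delta=\lceil S^C\rceil$ for a large absolute $C$ yields

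$$
|\Phi_o(Y)-\Phi_o(\widetilde Y)|\le\tfrac12\ \text{ on }Q,\qquad |Q|/|\Omega|\ge S^{-O(1)}.\tag{3}
$$

**Step 4: approximation by cylinder intersections.** Consider one term of (1), evaluated at $\widetilde Y$. Its first scalar is a sum of three functions $\langle v,Y_j\rangle$. Its second is a sum of nine functions $\langle PY_j,PY_{j'}\rangle$. Each of these twelve functions involves at most two coordinates of $\omega$ and is bounded by $S^{O(1)}$.

Divide their ranges into intervals of length $S^{-C'}$. This partitions $Q$ into $S^{O(1)}$ cylinder intersections. For a large absolute $C'$, the term varies by at most $1/(2r+2)$ on each part. Replace it there by one of its values, and sum over the $r+1$ terms.

With (3), we obtain functions $\Psi_o$ that vanish outside $Q$ and satisfy

$$
\|\Psi_o\|_*\le S^{O(1)},\qquad |\Psi_o-\Phi_o(Y)|\le1\ \text{ on }Q.
$$

**Step 5: part (a).** Here $\chi\Psi_{\mathtt T}\ge1$ on $Q$. Lemma 6 gives

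$$
S^{-O(1)}\le\mathbb E\,\chi\Psi_{\mathtt T}\le S^{O(1)}g^{-K/8},
$$

which proves (a).

**Step 6: part (b).** We combine the five functions as in Beigel et al. (1995). Choose a positive integer $J=O(\log S)$ with $2^J\ge\max_o\|\Psi_o\|_*$, and put

$$
p(x)=\prod_{j=0}^J(x+2^j)^4,\qquad \bar p(x)=p(x)+p(-x)\ge1,\qquad R(x)=\frac{p(-x)}{\bar p(x)}\in[0,1].
$$

For $1\le x\le2^J$, every ratio $|2^j-x|/(2^j+x)$ is at most $1$, and one is at most $1/3$. Thus $R(x)\le1/82$ and $R(-x)\ge81/82$.

On $Q$, the sum $\sum_oR(\Psi_o)$ is consequently at most $5/82$ when $\chi=1$, and at least $81/82$ when $\chi=-1$. So

$$
\Psi=\mathbf 1_Q\cdot\Big(\tfrac12-\sum_{o\in\mathcal O}R(\Psi_o)\Big)\prod_{o\in\mathcal O}\bar p(\Psi_o)
$$

satisfies $\chi\Psi\ge0.4$ on $Q$.

The function $\Psi$ is $\mathbf 1_Q$ times a polynomial in the $\Psi_o$ of degree $O(J)$, whose coefficients have absolute sum $2^{O(J^2)}$. Submultiplicativity gives $\|\Psi\|_*\le2^{O(J^2)}$. Lemma 6 now yields $S^{-O(1)}\le2^{O(J^2)}g^{-K/8}$, proving (b). ∎

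### A.3 Construction and Proof of Theorem 1

A *template* is a word over $\{\mathtt F,\mathtt L,\mathtt R\}$ in which each letter is constant or depends on just one of four bits $b_0,\dots,b_3$. We trace words from $0$ facing east, and write $\mathrm{disp}(W)$ for the endpoint of $W$.

**Lemma 8.** *There are positive integers $\Lambda,\Delta$ and a template $\Gamma$ of length $\Lambda$ such that, for every assignment of the bits, its walk is self-avoiding, ends facing east, and has*
$$\mathrm{disp}(\Gamma)=\Delta+24\,b_0b_1b_2b_3.$$
*Every intermediate cell has real part strictly between those of the endpoints.*

*Proof.* Call $W$ a *detour* if it ends facing east and the two-way infinite walk $\cdots\mathtt{FF}\,W\,\mathtt{FF}\cdots$ is self-avoiding. We use two operations on detours.

**Joining.** If $\lambda>|W|+|W'|$, then $W\mathtt F^\lambda W'$ is a detour. A vertical line separates $W$ and its incoming ray from $W'$ and its outgoing ray. The connecting segment lies on the outgoing ray of $W$ and on the incoming ray of $W'$, so it causes no intersection. The displacements add, up to the constant $\lambda$.

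**Rotating.** If $\lambda>|W|$, then $\mathtt L\mathtt F^\lambda W\mathtt F^\lambda\mathtt R$ is a detour. The part between the two outer turns is a rotated piece of the infinite walk of $W$. It stays strictly above the incoming ray, and strictly below the outgoing ray until its last cell. The displacement is

$$i\,(2\lambda+1+\mathrm{disp}(W))+1.$$

Replacing the outer $\mathtt L,\mathtt R$ by $\mathtt F,\mathtt F$ also gives a detour, with the factor $i$ replaced by $1$. A bit $b$ can choose between these words, which makes the factor $1+(i-1)b$.

**Isolating the product.** Start with the word $\mathtt F$ and apply four such controlled rotations, one for each bit, using $\lambda=2$ in the first. The resulting template $W(b)$ has a multilinear displacement. Its coefficient of $b_0b_1b_2b_3$ is $6(i-1)^4=-24$.

For $J\subseteq\{0,1,2,3\}$, let $b_J$ be $b$ with the bits outside $J$ set to zero. Inclusion–exclusion gives

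$$
\sum_J(-1)^{|J|+1}\,\mathrm{disp}(W(b_J))=24\,b_0b_1b_2b_3.
$$

Two uncontrolled rotations negate a displacement, up to an additive constant. Apply them to the words with $|J|$ even, and join all sixteen words. The displacement is now $24\,b_0b_1b_2b_3$ plus a constant Gaussian integer.

If the constant is not real, cancel its imaginary part by joining a detour $\mathtt L\mathtt F^j\mathtt R$ or $\mathtt R\mathtt F^j\mathtt L$. Finally, pad both ends with more copies of $\mathtt F$ than the current length. This places all intermediate real parts strictly between the endpoints. ∎

Note that $\Delta+24\le\Lambda$, and that $\Gamma$ stays within vertical distance $\Lambda$ of its starting row.

*Proof of Theorem 1.* Put $M=\lfloor m/(100\Lambda)\rfloor$.

**The maze.** For $0\le v\le M$, consider the top-row cell in column $2+24v$. If $v$ is odd, put a wall on its southern side. If $v$ is even, put walls on its eastern and western sides. There are no other interior walls, and the maze is connected. Let $s=2+\Lambda i$, and let $t$ be the south-eastern corner.

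**The encoding.** Suppose that

$$K\le M,\qquad HKg^2\le M^2.\tag{4}$$

Given $\ell$ and instances $(A^h,y^h,z^h)$ for $h\in[H]$, take one copy of $\Gamma$ for each $(h,\kappa,j,j')\in[H]\times[K]\times[g]^2$, with bits

$$
b_0=\mathbf 1[\ell=h],\qquad b_1=A^h_\kappa[j,j'],\qquad b_2=\mathbf 1[y^h_\kappa=j],\qquad b_3=\mathbf 1[z^h_\kappa=j'].\tag{5}
$$

Exactly $w=w(A^\ell,y^\ell,z^\ell)\le K$ copies have all four bits equal to one.

Add copies with zero bits to reach $M^2$ copies, and arrange them in $M$ rows of $M$. Concatenate the copies in each row, and follow each row by the return word

$$
\mathtt L\mathtt F^{\Lambda}\ \mathtt L\mathtt F^{M\Delta}\ \mathtt R\mathtt F^{\Lambda}\ \mathtt R.
$$

A row and its return move the walker $2\Lambda+2$ cells north, and 24 cells east for each all-one copy. After the last return, the walker is in column $2+24w$ at a fixed height. Finish with $\mathtt L\mathtt F\cdots\mathtt F$, so that the final $\mathtt F$ attempts to enter the top row.

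The sequence has fixed length and a constant last token, and each token depends on at most one bit in (5). It is therefore an encoding of $H$ instances.

**Admissibility.** By Lemma 8, each row is self-avoiding and lies strictly between its end columns, apart from its endpoints. Different rows occupy disjoint horizontal bands. A return goes north along the end column, west on the line between two bands, and north just west of the next row's start. The final segment rises above all earlier cells. Thus the whole walk is self-avoiding.

Its columns lie between $1$ and $2+M\Delta+24K\le2+m/100$. Before the final segment, its heights lie between $0$ and $\Lambda+M(2\Lambda+2)\le m-3$. It therefore stays in the grid, has fewer than $n$ moves, avoids $t$, and crosses no wall before its last move.

**The required output.** If $w$ is odd, the last move crosses a wall. If $w$ is even, it enters a cell whose only legal exit is $\mathtt T$. Proposition 7(a) applies to detectors, and Proposition 7(b) applies to weak detectors.

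**Choice of parameters.** It remains to satisfy (4) with $K\log g=\Omega(m\log(1+m/H))$.

- If $H\le M/16$, take $K=M$ and $g=\lfloor\sqrt{M/H}\rfloor\ge4$. Then $m/H=O(g^2)$, so $\log(1+m/H)=O(\log g)$.
- If $M/16<H\le M^2/16$, take $g=4$ and $K=\lfloor M^2/(16H)\rfloor$. Then $K=\Omega(m^2/H)$, while $m\log(1+m/H)\le m^2/H$.

If $H>M^2/16$, then $m\log(1+m/H)=O(1)$, and both claims follow from $S\ge2$ for small enough $c$. ∎

### A.4 Proof of Theorem 5

Let $K=\lfloor c'\log m\rfloor$. Consider a room of width $24K+\Lambda+4$ and height $2\Lambda+2$, with a wall along its northern side. Give its top row the comb of Appendix A.3 for $0\le v\le K$, and put no other walls inside it.

This pattern prescribes the presence or absence of $O(K)$ walls. If $c'=c'(q)>0$ is small enough, it occurs at a given interior location with probability at least $1/m$. There are $\Omega(m^2/K)$ locations involving disjoint sets of walls. With probability $1-o(1)$, the room therefore occurs somewhere.

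Use coordinates relative to this room. Put $s=2+\Lambda i$, and let $t$ be its south-eastern corner. Set $g=\lfloor m^{\gamma/4}\rfloor$. Concatenate the $HKg^2$ copies of $\Gamma$ from (5), following each by $\mathtt T\mathtt F^\Delta\mathtt T$. This word has displacement $-\Delta$ and restores the heading. Finish with $\mathtt L\mathtt F^\Lambda$.

The walk stays in columns $1,\dots,24K+\Lambda+2$, so it avoids $t$. It stays at heights $0,\dots,2\Lambda$ until its last move, which meets the comb in column $2+24w$. Its length is

$$O(HKg^2)=O(m^{2-\gamma/2}\log m),$$

which is at most $n$ for large $m$. We again have an encoding by admissible inputs. Proposition 7(a) gives $\log S=\Omega(K\log g)=\Omega(\log^2m)$. ∎

### A.5 Constructions and Proofs of Theorems 2 and 4

**Tables.** For a vector-valued function $f$ on $\{0,\dots,R\}$, the expression

$$
f(0)+2\sum_{j=1}^R\big(f(j)-f(j-1)\big)\Big(\mathrm{ReLU}(x-j+\tfrac34)-\mathrm{ReLU}(x-j+\tfrac14)\Big)
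$$

equals $f(j)$ whenever $|x-j|\le1/4$. We call this a *table*. It uses $2R+1$ units, one of them constant.

Each construction writes the one-hot vector of the desired token into otherwise unused coordinates. The unembedding multiplies this vector by $C\log m$, so the sampling error is at most $1/(10n)$ for a large constant $C$.

Number the cells by $\mathrm{id}(u)=\mathrm{Re}\,u+m\,\mathrm{Im}\,u$. Let $\psi(t,u_{k-1},\theta_k\bmod4)$ be $\mathtt x$ if the last move crosses a wall, and otherwise the first move of a shortest path from $u_k$ to $t$. Define it arbitrarily when there is no such move.

**Copying the input with one head.** Let $B=Cn^4$. Using a constant query, give positions 1 and 2 the scores $\log(nB)$ and $\log B$. Give a move with turn number $a_j$ the score $\log a_j$.

A cell token $u$ contributes the value $(n+1)\,\mathrm{id}(u)$ in one coordinate. Position $j+2$ contributes the value $(n+1)B$ in the $j$th of $n$ further coordinates. Both scores and values are sums of a token term and a position term, as the architecture requires. The head outputs

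$$
\frac{(n+1)B}{(n+1)B+\theta_k}\ \big(n\,\mathrm{id}(s)+\mathrm{id}(t),\ a_1,\dots,a_k,0,\dots,0\big).
$$

The prefactor is $1-O(1/B)$, and the positional embedding supplies $k$. Up to this relative error, the FFN can linearly read the padded vector $a\in\{0,\dots,4\}^n$ and the integer

$$
U=(n+1)\big(n\,\mathrm{id}(s)+\mathrm{id}(t)\big)+k=O(n^3),
$$

which determines $(s,t,k)$. The embedding size is $O(n)$.

**Proof of Theorem 4(a).** Fix a shortest path for every prompt with a reachable target, and append the end token. One table in $U$ outputs token $k+1$ of this sequence, including when $k=0$. At most $n$ tokens are generated, so all are correct with probability at least $0.9$. ∎

**Proof of Theorem 2.** Fix $U$ and an output token $o$. Lagrange interpolation expresses $\mathbf 1[\psi=o]$ as a polynomial of degree at most $m-1$ in each of $\mathrm{Re}\,u_{k-1}$ and $\mathrm{Im}\,u_{k-1}$, and at most $3$ in $i^{\theta_k}$.

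Since $u_{k-1}=s+\sum_{j<k}i^{\theta_j}$, both coordinates are linear combinations of $1$ and the numbers $i^{\pm\theta_j}$. Expanding gives, on admissible inputs,

$$
\mathbf 1[\psi=o]=\sum_{v\in\mathcal V}\mathrm{Re}\big(f_{U,o}(v)\,i^{\langle v,a\rangle}\big).\tag{6}
$$

Here $\mathcal V\subseteq\{0,1,2,3\}^n$ contains the coefficient vectors, modulo 4, of all sums of at most $2m+1$ of the linear forms $\pm\theta_1,\dots,\pm\theta_n$, with repetition allowed. It does not depend on $U$ or $o$, and

$$|\mathcal V|\le(2n+1)^{2m+1}=m^{O(m)}.$$

After substitution, each Lagrange basis polynomial is a product of $O(m)$ factors whose coefficients have absolute sum $O(n)$. There are $4n$ basis polynomials, so $|f_{U,o}(v)|\le m^{O(m)}$.

Since $0\le\langle v,a\rangle\le12n$, the $v$th summand of (6) is a function of the single integer

$$\langle v,a\rangle+(12n+1)U=O(n^4).$$

For large $C$, the FFN reads this integer within $1/4$. One table for each $v$ therefore computes (6) exactly, with $m^{O(m)}$ units in total.

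Only the output weights of these units can exceed $m^{O(1)}$. Replace each unit by $m^{O(m)}$ identical copies that share its output weight equally. All weights are then polynomially bounded, and the width is still $m^{O(m)}$. ∎

**Proof of Theorem 4(b) and (c).** We first describe a head that computes exact prefix sums. At position $j+2$, it gives score $\log(n+1-j)$ to position 1 and score $0$ to the other $j+1$ positions. A positional query and a key that flags position 1 implement these scores. The softmax denominator is always $n+2$. After scaling values by $n+2$, the head sums any feature that vanishes on the prompt.

In the first layer, this head computes $\theta_j\in[0,4n]$ at every position. The result is zero exactly at the prompt positions. A table writes the two coordinates of $i^{\theta_j}$ and the number $\theta_j\bmod4$ at move positions, and zero at prompt positions.

In the second layer, the same attention pattern sums the vectors $i^{\theta_j}$ to obtain $u_k-s$. Two more heads copy the coordinates of $s$ and $t$, with error made as small as needed by large positional scores. As $u_{k-1}=u_k-i^{\theta_k}$, the FFN can linearly read

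$$4\big(n\,\mathrm{id}(t)+\mathrm{id}(u_{k-1})\big)+(\theta_k\bmod4)$$

within $1/4$. A table with $O(n^2)$ units outputs $\psi$. Only five output tokens occur, so $d=O(1)$ suffices. If the model instead outputs $\mathtt T$ after every valid move, it does not need $t$, and $O(n)$ units suffice. This proves (b).

With compass moves, the token embedding already supplies the features computed by the first layer. The second layer alone then proves (c), with the opposite compass direction in place of $\mathtt T$. ∎
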